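# Stability of LMS Filters Tuned by the Time-Averaged Statistics of Cyclostationary Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** The largest stable step-size of the least mean-square (LMS) filter is usually computed from second and fourth-order input moments. When the input is cyclostationary, moments estimated from a long record are time averages. We ask what fraction of the step-size computed from these averages is guaranteed to be safe, for temporally independent inputs of period $N$. We show that all of it is safe if and only if the filter has one coefficient or $N\le2$. In general the safe fraction is of order $N^{-2/3}$, uniformly in the filter length and the eigenvalue spread. It is asymptotic to $(\pi/N)^{2/3}$ for two coefficients, and asymptotically within a factor $2^{1/3}$ of this value for longer filters. For three common models we obtain the exact asymptotics at every length of at least two: $2/\sqrt N$ for Gaussian inputs, $2/\sqrt{\kappa N}$ for inputs with kurtosis at most $\kappa$, and $1.799\ldots\sqrt{\ln N/N}$ for amplitude-modulated inputs.

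## I. Introduction

The step-size of the LMS filter must be small enough to keep the second moments of its coefficients bounded. For i.i.d. input vectors, the admissible range is given by a generalized eigenvalue problem in the second and fourth-order input moments [2]–[4]. Communications signals, however, are commonly cyclostationary. A designer who estimates moments without synchronizing to the period obtains their time averages, and the stationary theory then returns a threshold $\bar\mu$. The reliability of this threshold is the subject of this paper.

Several works analyze the LMS filter when the periodic statistics are known. White Gaussian inputs with periodic power were treated in [5], colored and non-Gaussian inputs in [6], and networks in [7]. Shlezinger and Todros [1] allowed general periodic moments. They characterized mean-square stability by the spectral radius of a product of $N$ matrices, and gave a sufficient condition to be checked at each instant of the period. These results do not say what the averaged moments alone guarantee.

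Related questions arise in optimization and control. Recht and Ré [8] compared products of matrices with powers of their mean, and showed that slowly rotating rank-one matrices violate the arithmetic–geometric mean inequality; see also [9]. Step-size conditions for cyclic gradient methods, such as those in [10], assume a smoothness bound for every component. Chitour, Mason and Prandi [11] found the order of the worst decay rate of persistently excited gradient flows. Our examples borrow from [8], [11] the idea that a slowly turning regressor can carry the error vector with little loss. The flows in [11] never increase the error, so stability cannot be lost there. To the best of our knowledge, the worst-case ratio of the true threshold to $\bar\mu$ has not been studied.

***Main Contributions:*** We call this ratio the *back-off factor*. For filters with $M\ge2$ coefficients, it behaves as follows as $N\to\infty$.

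| Input class | Back-off factor |
|---|---|
| Amplitude-modulated | $\sim1.799\ldots\sqrt{\ln N/N}$ |
| Gaussian | $\sim2/\sqrt N$ |
| Kurtosis at most $\kappa$, with $2\le\kappa=o(N^{1/3})$ | $\sim2/\sqrt{\kappa N}$ |
| Arbitrary, $M=2$ | $\sim(\pi/N)^{2/3}$ |
| Arbitrary, $M\ge3$ | between $2^{-1/3}-o(1)$ and $1$ times $(\pi/N)^{2/3}$ |

We also give guarantees valid for every $N$, and show that period three is the first at which averaging fails. The main tool is a form of Wirtinger's inequality, applied to the closed curve traced by the error covariance at the edge of stability.

Section II formulates the problem. Section III treats arbitrary inputs, and Section IV treats the common models. Section V gives numerical examples and Section VI concludes. All proofs are in the Appendix.

## II. Preliminaries and Problem Formulation

### A. Notations

We write $\mathbb H$ for the real space of Hermitian $M\times M$ matrices, with inner product $\langle P,Q\rangle=\operatorname{tr}(PQ)$ and norm $\|\cdot\|_F$. The symbol $\|\cdot\|$ is the Euclidean norm or the induced operator norm, $\rho$ is the spectral radius, and $e_1,e_2$ are standard basis vectors. The positive semi-definite (PSD) order on $\mathbb H$ is $\preceq$. For self-adjoint maps on $\mathbb H$, the symbol $\le$ compares quadratic forms. A bar denotes an average over one period, and sums without limits run over one period.

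### B. Cyclostationary Inputs and Mean-Square Stability

We make two assumptions on the input $x_n\in\mathbb C^M$.

- **AS1.** The vectors $x_n$ are independent, zero-mean and proper, with finite fourth moments. Their distribution has period $N$.
- **AS2.** The average $\bar C$ of the covariances $C_n=\mathbb E\,x_nx_n^H$ is non-singular.

In the signal model of [1], the signal of interest only adds forcing terms to the recursion for the coefficients error. Stability is governed by the homogeneous part, $w_{n+1}=(I-\mu x_nx_n^H)w_n$. The matrix $K_n=\mathbb E\,w_nw_n^H$ obeys

$$K_{n+1}=\mathcal F_n(K_n),\qquad \mathcal F_n=\mathcal I-\mu\mathcal A_n+\mu^2\mathcal B_n,\tag{1}$$

where $\mathcal I$ is the identity map and

$$\mathcal A_n(Q)=C_nQ+QC_n,\qquad \mathcal B_n(Q)=\mathbb E\{(x_n^HQx_n)\,x_nx_n^H\}.$$

These are the matrices $\mathbf F[n],\mathbf A[n],\mathbf B[n]$ of [1], regarded as self-adjoint maps on $\mathbb H$.

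**Definition 1.** The filter is *stable* at $\mu$ if $\rho(\mathcal F_{N-1}\cdots\mathcal F_0)<1$, and *diverges* if this radius exceeds one. The *critical step-size* $\mu_*$ is the supremum of those $\mu'$ for which the filter is stable throughout $(0,\mu')$.

This is the criterion of [1, Thm. 2]. Divergence means that $\mathbb E\|w_n\|^2$ grows exponentially for some initial error.

### C. Problem Formulation

Applied to the averaged moments, the stationary theory gives

$$\bar\mu=\frac1{\lambda_{\max}(\bar{\mathcal A}^{-1}\bar{\mathcal B})}=\min_{Q\in\mathbb H\setminus\{0\}}\frac{2\sum_k\mathbb E\|Qx_k\|^2}{\sum_k\mathbb E(x_k^HQx_k)^2}.\tag{2}$$

**Definition 2.** The *back-off factor* of a class $\mathsf X$ is

$$\gamma_{M,N}(\mathsf X)=\inf\,\mu_*/\bar\mu,$$

taken over the inputs in $\mathsf X$ of dimension $M$ and period $N$ that satisfy AS1–AS2. For the class of all inputs we write $\gamma_{M,N}$.

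Thus every $\mu<\gamma_{M,N}(\mathsf X)\bar\mu$ is stable for every input in the class, and no larger factor has this property.

## III. Back-Off Analysis

### A. When Time Averaging Is Safe

The first part of the following lemma is the known stationary result [3], [4]. The second part is the starting point of all our guarantees.

**Lemma 1 (Critical orbit).**

1. For $\mu>0$, we have $\rho(\bar{\mathcal F})<1$ if and only if $\mu<\bar\mu$.
2. We have $\mu_*>0$. If $\mu_*<\infty$, then at $\mu=\mu_*$ the recursion (1) has an $N$-periodic solution of non-zero PSD matrices $K_k$. This solution satisfies $\sum_k\mathbb E\|K_kx_k\|^2>0$.

[Proof: Appendix A.]

Stationary inputs therefore have $\mu_*=\bar\mu$, and all back-off factors below are at most one.

**Proposition 1 (Safe cases).** We have $\mu_*\ge\bar\mu$ if $N\le2$. The same holds for every $N$ if each $x_n$ has i.i.d. entries, and in particular if $M=1$.

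[Proof: Appendix B.]

### B. The Back-Off Factor for Arbitrary Inputs

For all other pairs $(M,N)$, the averaged threshold can be unsafe.

**Theorem 1 (Divergence below the averaged threshold).** Let $M\ge2$ and $N\ge3$. If $\varepsilon\in(0,1)$ satisfies

$$\varepsilon^3>(1-2\varepsilon+2\varepsilon^2)\sin^2(\pi/N),\tag{3}$$

then there is an input for which the filter diverges at some $\mu<\varepsilon\bar\mu$. In particular, $\gamma_{M,N}<\sin^{2/3}(\pi/N)$.

[Proof: Appendix C.]

**Comment 1.** The input in Theorem 1 has constant power. It is an i.i.d. impulsive signal with a frequency offset of $2\pi/N$ on one entry.

The matching guarantee rests on the following form of Wirtinger's inequality. It controls the mean-square radius and the maximal radius of a closed curve together.

**Lemma 2.** Let $Y$ be a closed, continuous, piecewise linear curve in a Euclidean space, parametrized by $[0,T]$, and let $L\ge T>0$. Its convex hull contains a point $Z$ such that

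$$\int_0^T\|Y-Z\|^2+(L-T)\max_s\|Y(s)-Z\|^2\le\Big(\frac L{2\pi}\Big)^2\int_0^T\|Y'\|^2.$$

[Proof: Appendix D.]

**Theorem 2 (Distribution-free guarantee).** For all $M$ and $N$, we have $\gamma_{M,N}\ge\frac18N^{-2/3}$. Moreover, uniformly in $M\ge2$,

$$\gamma_{M,N}\ge\big(1-O(N^{-1/6})\big)\Big(\frac M{2M-2}\Big)^{1/3}\Big(\frac\pi N\Big)^{2/3}.\tag{4}$$

[Proof: Appendix E.]

Proposition 1 and Theorems 1–2 combine as follows.

**Corollary 1.** We have $\gamma_{M,N}=1$ if and only if $M=1$ or $N\le2$. For $M\ge2$,

$$\tfrac18N^{-2/3}\le\gamma_{M,N}\le(\pi/N)^{2/3},$$

and $\gamma_{2,N}\sim(\pi/N)^{2/3}$ as $N\to\infty$.

### C. Discussion

The exponent $2/3$ has an informal explanation. At $\mu=\varepsilon\bar\mu$, the total adaptation over a period, $\mu\sum_k\operatorname{tr}C_k$, can be of order $\varepsilon N$. A slowly turning regressor then keeps the error almost orthogonal to itself, and removes only a fraction of order $1/(\varepsilon N)$ of its energy. The averaged fourth moments leave room for impulses that add a fraction of order $\varepsilon^2N$. The two effects balance when $\varepsilon^3N^2$ is of order one.

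The dimension enters (4) only through a comparison of the operator and Frobenius norms of a traceless matrix. This comparison is an identity for $M=2$. For $M\ge3$ we have not determined the leading constant, and a factor of less than $2^{1/3}$ remains between our bounds. The constant $1/8$ has not been optimized.

## IV. The Back-Off Factor Under Common Input Models

### A. Bounded Kurtosis and Compound Gaussian Inputs

We consider two families of inputs.

- For $\kappa\ge2$, the class $\mathsf K_\kappa$ consists of the inputs with $\mathbb E|u^Hx_n|^4\le\kappa(\mathbb E|u^Hx_n|^2)^2$ for all $u$ and $n$.
- For $\kappa\ge1$, the class $\mathsf G_\kappa$ consists of the compound Gaussian inputs $x_n=\sqrt{\tau_n}\,y_n$ with $\max_n\beta_n\le\kappa\min_n\beta_n$, where $\beta_n=\mathbb E\tau_n^2/(\mathbb E\tau_n)^2$. Here $y_n$ is proper Gaussian with any periodic covariance, and the texture $\tau_n\ge0$ is independent of it.

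The class $\mathsf G_1$ contains all Gaussian inputs, and all $t$-distributed inputs with a fixed number of degrees of freedom exceeding four.

**Theorem 3 (Square-root law and crossover).** Let $\mathsf X$ be $\mathsf K_\kappa$ or $\mathsf G_\kappa$, and let $M\ge2$.

1. For every $N$,
$$\gamma_{M,N}(\mathsf X)\ge\frac2{1+\sqrt{1+\kappa(N-1)}}.\tag{5}$$
2. If $N\to\infty$ and $\kappa=o(N^{1/3})$, then $\gamma_{M,N}(\mathsf X)\sim2/\sqrt{\kappa N}$. For $\mathsf G_1$, Gaussian inputs attain this asymptotic value.
3. For all $M$, $N$ and $\kappa$, the factor $\gamma_{M,N}(\mathsf X)$ lies between two absolute positive multiples of $\max\{(\kappa N)^{-1/2},N^{-2/3}\}$.

[Proof: Appendix F.]

**Comment 2.** A heavy-tailed texture with a fixed distribution costs asymptotically nothing relative to the Gaussian case. The additional cost comes from periodic variation of its impulsiveness. The examples for $\mathsf G_\kappa$ are Gaussian except for one Bernoulli–Gaussian sample per period, so such inputs already reach the order $N^{-2/3}$.

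### B. Amplitude-Modulated Inputs

Let $\mathsf{AM}$ consist of the inputs $x_n=\alpha_nz_n$, where $\alpha_n\ge0$ is deterministic and periodic, and the $z_n$ are i.i.d. Both examples in [1, Sec. V-A] have this form. The model also describes a stationary input with a periodic step-size.

By Proposition 1, averaging is safe when the entries of $z_n$ are i.i.d. It is not safe for colored $z_n$.

**Theorem 4 (Amplitude modulation).** For every $M\ge2$, as $N\to\infty$,

$$\gamma_{M,N}(\mathsf{AM})\sim c\sqrt{\frac{\ln N}N},\qquad c=\min_{p>1}\frac p{\sqrt{\ln(2p-1)}}=1.799\ldots$$

If $z_n$ is required to be Gaussian, the factor is still at most $3.2\sqrt{\ln N/N}$ for large $N$.

[Proof: Appendix G.]

## V. Numerical Examples

The following values are evaluations of the formulas, not simulations. The table compares (5) for Gaussian inputs with (3). The period $48$ is that of the power line scenario in [1].

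| $N$ | $3$ | $48$ | $1000$ |
|---|---|---|---|
| Every Gaussian input is stable for $\mu/\bar\mu$ below | $0.732$ | $0.252$ | $0.061$ |
| Some input diverges at a value of $\mu/\bar\mu$ below | $0.800$ | $0.148$ | $0.022$ |

For a concrete Gaussian example, let $N=1000$, $\mu=1$ and $C_n=p_n\operatorname{diag}(1,0.01)$. Take $p_n=2$ at eight consecutive instants and $p_n=0.15$ otherwise. Formulas (G.3) and (G.4) give

$$\frac\mu{\bar\mu}\le1.01\cdot\frac{54.32}{164.8}<\frac13,\qquad \rho\ge0.04^2\cdot5^6\cdot0.997^{992}>1.26.$$

Thus a burst of about 11 dB, occupying less than one percent of the period, makes the filter diverge at under a third of the averaged threshold.

## VI. Conclusions

We determined the order of the step-size reduction needed when an LMS filter is tuned by the time-averaged moments of a cyclostationary input. We obtained the exact leading constant for arbitrary inputs with two coefficients, and for the common input models at every filter length. It remains open whether $\gamma_{M,N}\sim(\pi/N)^{2/3}$ also for $M\ge3$. Temporally dependent regressors are outside the scope of our results.

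## Appendix

We use three facts throughout.

**P1 (Positivity).** Since $\mathcal F_k(K)=\mathbb E\{(I-\mu x_kx_k^H)K(I-\mu x_kx_k^H)\}$, the maps $\mathcal F_k$, their products and their average preserve the PSD cone. A linear map preserving this cone has its spectral radius as an eigenvalue, with a PSD eigenvector [13, Ch. 1]. In particular, $\|\mathcal F_k\|=\lambda_{\max}(\mathcal F_k)$. If such a map satisfies $\mathcal T(K)\succeq\lambda K$ with $\lambda>0$ and $K\ne0$ PSD, then iteration gives $\rho(\mathcal T)\ge\lambda$.

**P2 (Scaling).** Rescaling the input makes any chosen step-size equal to one. By (2), the condition $1/\bar\mu\le\varepsilon$ is equivalent to

$$\sum_k\mathbb E(x_k^HQx_k)^2\le2\varepsilon\sum_k\mathbb E\|Qx_k\|^2\qquad\text{for all }Q\in\mathbb H.\tag{H}$$

In proving lower bounds on $\mu_*/\bar\mu$, we may assume that $\mu_*<\infty$.

**P3 (Padding).** It suffices to construct divergent examples for $M=2$. For larger $M$, append $\varsigma a_kg_k$ to $x_k$, with independent standard proper Gaussian $g_k\in\mathbb C^{M-2}$. Take $a_k=\sqrt{\tau_k}$ for $\mathsf G_\kappa$, $a_k=\alpha_k$ for $\mathsf{AM}$, and $a_k=1$ otherwise. This preserves the class. For $\mathsf K_\kappa$ with $\kappa\ge2$, the reason is that $\mathbb E|\xi+g|^4=\mathbb E|\xi|^4+4\mathbb E|\xi|^2\mathbb E|g|^2+2(\mathbb E|g|^2)^2$ for a proper Gaussian $g$ independent of $\xi$.

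At $\varsigma=0$, the upper left $2\times2$ block evolves as before, so divergence persists for small $\varsigma$. Write $Q$ in the corresponding blocks. Padding changes $x_k^HQ_{11}x_k$ by a term with root mean square $O(\varsigma\|Q_{21}\|_F+\varsigma^2\|Q_{22}\|_F)$. It increases $\sum_k\mathbb E\|Q_{11}x_k\|^2$ by at least a fixed positive multiple of $\|Q_{21}\|_F^2+\varsigma^2\|Q_{22}\|_F^2$. By (2), the new averaged threshold is at least $(1-O(\varsigma))\bar\mu$.

### A. Proof of Lemma 1

By P1, $\rho(\bar{\mathcal F})=\lambda_{\max}(\bar{\mathcal F})$. This is less than one exactly when $\bar{\mathcal A}-\mu\bar{\mathcal B}$ is positive definite, which proves the first part.

The product over a period equals $\mathcal I-\mu N\bar{\mathcal A}+O(\mu^2)$, so AS2 gives $\mu_*>0$. If $\mu_*$ is finite, the spectral radius there equals one by continuity, and P1 supplies the periodic solution.

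If $K_kx_k=0$ almost surely for all $k$, then (1) makes $K_k$ constant. Hence $K_0\bar C=0$, contradicting AS2. ∎

### B. Proof of Proposition 1

The case $N=1$ is Lemma 1. For $N=2$, the critical orbit satisfies

$$\|K_0\|_F^2=\langle\mathcal F_1K_0,\mathcal F_0K_0\rangle\le\|\bar{\mathcal F}K_0\|_F^2.$$

Thus $\rho(\bar{\mathcal F})\ge1$ at $\mu_*$, and so $\mu_*\ge\bar\mu$.

If $x_k$ has i.i.d. zero-mean entries, then $\mathcal F_k(I)=f_kI$ with $f_k\ge0$. A map that preserves the PSD cone and sends $I$ to $fI$ has spectral radius $f$, because $-\|Q\|I\preceq Q\preceq\|Q\|I$. For $\mu<\bar\mu$, the radius of the product is therefore $\prod_kf_k\le\bar f^{\,N}=\rho(\bar{\mathcal F})^N<1$. ∎

### C. Proof of Theorem 1

Take $\mu=1$, and choose $p\in(0,2\varepsilon)$ such that $p/2$ still satisfies (3). For small $s>0$, put

$$z=e^{2\pi i/N},\qquad U=\operatorname{diag}(1,z),\qquad u=(\sqrt s,\sqrt{1-s})^T.$$

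Let $x_n=\xi_nU^ny_n$, where the $\xi_n$ are independent unit-modulus QPSK symbols. The $y_n$ are i.i.d. and independent of the symbols. They equal $\sqrt p\,u$ with probability $1-\varsigma$, and $(p^2s/\varsigma)^{1/4}e_1$ with probability $\varsigma$. As $\varsigma\to0$,

$$C_0\to p\,uu^H,\qquad \mathcal B_0(Q)\to p^2(u^HQu)uu^H+p^2s\,Q_{11}e_1e_1^H.$$

The limiting $\bar C=p\operatorname{diag}(s,1-s)$ is non-singular. By continuity, it suffices to prove $1/\bar\mu<\varepsilon$ and divergence for these limiting moments, at one value of $s$.

*Averaged threshold.* Since $N\ge3$, both $z^k$ and $z^{2k}$ average to zero. The right side of (H) minus its left side, divided by $N$, is therefore

$$2\varepsilon p\big[sQ_{11}^2+(1-s)Q_{22}^2+|Q_{12}|^2\big]-p^2\big[(sQ_{11}+(1-s)Q_{22})^2+2s(1-s)|Q_{12}|^2+sQ_{11}^2\big].$$

In terms of $q=\sqrt s\,Q_{11}$, this form converges as $s\to0$ to

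$$p(2\varepsilon-p)(q^2+Q_{22}^2)+2\varepsilon p|Q_{12}|^2.$$

The limit is positive definite, so $1/\bar\mu<\varepsilon$ for small $s$.

*Divergence.* The matrices $U^{-n}K_nU^n$ evolve under the fixed map

$$\mathcal T(K)=\Psi K\Psi^H+gK_{11}e_1e_1^H,\qquad \Psi=U^{-1}(I-p\,uu^H),\quad g=p^2s.$$

The product over a period is $\mathcal T^N$. Treat $g$ temporarily as a free parameter. At $s=g=0$, the map has a simple eigenvalue $1$, and its other eigenvalues have modulus at most $|1-p|<1$.

The continuation $\Lambda$ of this eigenvalue is analytic in $(\sqrt s,g)$. It equals $1+g$ when $s=0$. It equals $|\lambda|^2$ when $g=0$, where $\lambda$ is the eigenvalue of $\Psi$ near one. The equation $\lambda=\Psi_{11}+\Psi_{12}\Psi_{21}/(\lambda-\Psi_{22})$ gives

$$\lambda=1-ps\,\frac{z-1}{z-1+p}+o(s).$$

Put $d=|z-1|^2=4\sin^2(\pi/N)$ and restore $g=p^2s$. Then

$$\Lambda=1+s\Big[p^2-\frac{p(2-p)d}{p^2+(1-p)d}\Big]+o(s).$$

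The denominator is $|z-1+p|^2>0$. The bracket is thus positive exactly when $p^3>d(2-2p+p^2)$, which is (3) for $p/2$. Hence the filter diverges for small $s$.

Finally, $\varepsilon=\sin^{2/3}(\pi/N)$ satisfies (3), because $1-2\varepsilon+2\varepsilon^2<1$ on $(0,1)$. ∎

### D. Proof of Lemma 2

Let $Z$ minimize the left side. The maximum in it is attained at vertices $Y_k$ of the curve. The subgradient condition provides weights $\omega_k\ge0$, summing to one and supported on the vertices farthest from $Z$, such that

$$\int_0^T(Y-Z)+(L-T)\sum_k\omega_k(Y_k-Z)=0.$$

Let the curve pause at $Y_k$ for a time $(L-T)\omega_k$. The new closed curve $\tilde Y$ has duration $L$ and mean $Z$, so $Z$ lies in the convex hull. Wirtinger's inequality [14, Thm. 258], applied to each coordinate, states that

$$\int_0^L\|\tilde Y-Z\|^2\le(L/2\pi)^2\int_0^L\|\tilde Y'\|^2.$$

Its two sides equal those of the lemma. ∎

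### E. Proof of Theorem 2

Scale so that $\mu_*=1$, and put $\varepsilon=1/\bar\mu$, so that (H) holds. Define

$$t_k=\mathbb E\|x_k\|^2,\qquad T=\sum_kt_k,\qquad L=2\varepsilon N,\qquad \sigma=2\varepsilon\sqrt N=\sqrt{2\varepsilon L}.$$

Taking $Q=I$ in (H) gives $T^2/N\le\sum_k\mathbb E\|x_k\|^4\le2\varepsilon T$. Therefore

$$T\le L,\qquad \sum_k\mathbb E\|x_k\|^4\le\sigma^2,\qquad t_k\le\sigma.\tag{E.1}$$

Take the critical orbit of Lemma 1, normalized so that the numbers $a_k=\mathbb E\|K_kx_k\|^2$ sum to one. Put

$$\phi_k=x_k^HK_kx_k\ge0,\qquad b=\sum_k\mathbb E\phi_k^2,\qquad m=\sum_k\mathbb E\phi_k.$$

We bound $b$ from below by periodicity, and from above by (H).

*Step 1: Balance over a period.* The increments are

$$\Delta_k=K_{k+1}-K_k=\mathbb E\{\phi_kx_kx_k^H-x_kx_k^HK_k-K_kx_kx_k^H\}.$$

Periodicity of $\|K_k\|_F^2$ gives $b=2-\frac12\sum_k\|\Delta_k\|_F^2\le2$. By Cauchy–Schwarz and (E.1),

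$$\|\Delta_k\|_F\le2\sqrt{\sigma a_k}+\sigma\sqrt{\mathbb E\phi_k^2}.$$

Hence

$$b\ge2-(\sqrt{2\sigma}+\sigma)^2.\tag{E.2}$$

Periodicity of $\operatorname{tr}K_k$ gives

$$2m=\sum_k\mathbb E\{\phi_k\|x_k\|^2\}\le\sigma\sqrt b\le\sqrt2\,\sigma.\tag{E.3}$$

*Step 2: Approximation by a traceless polygon.* Let $v_k$ be the component of $K_kx_k$ orthogonal to $x_k$. Then $\Delta_k=S_k+R_k$, where

$$S_k=-\mathbb E\{x_kv_k^H+v_kx_k^H\},\qquad R_k=\mathbb E\{\phi_kx_kx_k^H\}-2\,\mathbb E\Big\{\phi_k\frac{x_kx_k^H}{\|x_k\|^2}\Big\}.$$

Here and below, $0/0$ is read as zero. Each $S_k$ is traceless, and $\|S_k\|_F\le\sqrt2\,\mathbb E\{\|x_k\|\|v_k\|\}\le\sqrt{2t_ka_k}$.

By (E.3), any sum of the $R_k$ over part of a period is a difference of two PSD matrices of trace at most $2m$. Its operator norm is therefore at most $2m$.

Set $\tilde S_k=S_k-(t_k/T)\sum_jS_j$ and $Y_k=\sum_{j<k}\tilde S_j$. Let $Y$ be the closed polygon that moves from $Y_k$ to $Y_{k+1}$ at constant speed in time $t_k$. Subtracting the mean velocity cannot increase the energy, so

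$$\int_0^T\|Y'\|_F^2=\sum_k\frac{\|\tilde S_k\|_F^2}{t_k}\le\sum_k\frac{\|S_k\|_F^2}{t_k}\le2.\tag{E.4}$$

Write $\vartheta_k=\sum_{j<k}t_j/T$. Since $\sum_jS_j=-\sum_jR_j$,

$$\|K_k-K_0-Y_k\|=\Big\|(1-\vartheta_k)\sum_{j<k}R_j-\vartheta_k\sum_{j\ge k}R_j\Big\|\le2m.\tag{E.5}$$

*Step 3: A center for the orbit.* Let $Z'$ be the point given by Lemma 2 for $Y$, and put

$$Z=K_0+Z',\qquad r=\max_k\|K_k-Z\|,\qquad W^2=\sum_kt_k\|K_k-Z\|^2+(L-T)r^2.$$

Replacing $Y$ by $Y_k$ on its $k$th segment makes an error whose squared $L^2$ norm is $\frac13\sum_kt_k\|\tilde S_k\|_F^2\le\sigma^2$. Every traceless Hermitian $D$, and in particular $Y_k-Z'$, satisfies $\|D\|\le\sqrt{1-1/M}\,\|D\|_F$. Lemma 2, (E.4), (E.5) and the triangle inequality now give

$$W\le\sqrt{1-1/M}\,\frac{\sqrt2L}{2\pi}+\sigma+2m\sqrt L.\tag{E.6}$$

By (E.4), the polygon has length at most $\sqrt{2T}$, and its diameter is at most half its length. Thus $r\le\sqrt{L/2}+2m$, and (E.3) gives

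$$4\varepsilon rm\le(\sqrt{2\varepsilon}+4\varepsilon)\sigma^2.\tag{E.7}$$

*Step 4: Testing the averaged condition.* Take $Q=Z+rI$, so that $Q\succeq K_k$ for all $k$. Then $q_k=x_k^HQx_k\ge\phi_k\ge0$. Direct expansion gives

$$q_k^2-2\varepsilon\|Qx_k\|^2=(q_k-2\varepsilon r)^2-2\varepsilon\big[\|Zx_k\|^2+r^2(2\varepsilon-\|x_k\|^2)\big].$$

Moreover, $(q_k-2\varepsilon r)^2\ge\phi_k^2-4\varepsilon r\phi_k$. This follows by monotonicity if $\phi_k\ge2\varepsilon r$, and otherwise the right side is non-positive. Summing and applying (H),

$$b-4\varepsilon rm\le2\varepsilon\Big[\sum_k\mathbb E\|Zx_k\|^2+(L-T)r^2\Big]\le2\varepsilon(1+W)^2.$$

The last inequality uses $\|Zx_k\|\le\|K_kx_k\|+\|K_k-Z\|\|x_k\|$. Substituting (E.2), (E.3), (E.6) and (E.7) yields

$$2\le(\sqrt{2\sigma}+\sigma)^2+(\sqrt{2\varepsilon}+4\varepsilon)\sigma^2+\Big[\frac2\pi\sqrt{1-\frac1M}\,\varepsilon^{3/2}N+\sqrt{2\varepsilon}(1+\sigma)+\sqrt2\sigma^2\Big]^2.\tag{E.8}$$

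Suppose that $\varepsilon\le\frac18N^{-2/3}$. Then $\sigma\le\frac14$, $\varepsilon\le\frac18$ and $\varepsilon^{3/2}N\le8^{-3/2}$. The right side of (E.8) is at most $0.92+0.07+0.56<2$, a contradiction. This proves the first claim.

For (4), we may assume that $\varepsilon\le(\pi/N)^{2/3}$. Then $\sigma=O(N^{-1/6})$, and (E.8) becomes

$$2\le\frac4{\pi^2}\Big(1-\frac1M\Big)\varepsilon^3N^2+O(N^{-1/6}),$$

which gives (4). ∎

### F. Proof of Theorem 3

*Part 1.* Let $\mu_k=\sup\{\mu:\mu\mathcal B_k\le\mathcal A_k\}$ be the threshold of instant $k$ alone. We first show that $\mu_*\ge\min_k\mu_k$. This is a variant of [1, Cor. 3] that allows singular covariances.

Suppose otherwise. At $\mu_*$ we then have $\mathcal F_k\le\mathcal I-\mu_*(1-\mu_*/\mu_k)\mathcal A_k$, so P1 gives $\|\mathcal F_k\|\le1$. The critical orbit must have constant norm, which forces $\mathcal F_k^2K_k=K_k$. Thus $\mathcal F_k$ fixes $K_k+K_{k+1}$, and so $C_k(K_k+K_{k+1})=0$. Since both summands are PSD, $K_kx_k=0$ almost surely for every $k$. This contradicts Lemma 1.

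It remains to bound $\mu_k/\bar\mu$ when $C_k\ne0$. Scale so that $\mu_k=1$, and put $\varepsilon=1/\bar\mu$. Let $V$ be the range of $C_k$. Compressing $Q$ to $V$ preserves $x_k^HQx_k$ and does not increase $\|Qx_k\|$, so $\mu_k$ is also the threshold within $V$. Lemma 1 with period one gives $Q\succeq0$, supported on $V$, with

$$\|Q\|=1,\qquad \mathcal A_k(Q)=\mathcal B_k(Q).\tag{F.1}$$

Put $a_j=2\mathbb E\|Qx_j\|^2$ and $b_j=\mathbb E(x_j^HQx_j)^2$, so that $a_k=b_k>0$. We claim that

$$a_j^2\le\kappa\,b_kb_j\qquad\text{for all }j.\tag{F.2}$$

For $\mathsf K_\kappa$, choose a unit vector $u\in V$ with $Qu=u$. By (F.1) and Cauchy–Schwarz,

$$2\mathbb E|u^Hx_k|^2=\mathbb E\{(x_k^HQx_k)|u^Hx_k|^2\}\le\sqrt{\kappa b_k}\;\mathbb E|u^Hx_k|^2.$$

Thus $\kappa b_k\ge4$. Also $Q^2\preceq Q$ gives $a_j\le2\sqrt{b_j}$, and (F.2) follows.

For $\mathsf G_\kappa$, the Gaussian moment formula gives $\mathcal B_j(Q)=\beta_j[\operatorname{tr}(C_jQ)C_j+C_jQC_j]$. As in the classical analysis [12], we work in an eigenbasis. Let $\lambda_i>0$ be the eigenvalues of $D=\beta_kC_k$ on $V$. Equation (F.1) reads

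$$(\lambda_i+\lambda_l-\lambda_i\lambda_l)Q_{il}=\operatorname{tr}(DQ)\lambda_i\delta_{il}.$$

The diagonal equations force $\lambda_i<2$, and the others then force $Q$ to be diagonal. It follows that $2Q^2=\operatorname{tr}(DQ)Q+QDQ$.

Consider the PSD bilinear form $[C,C']=\operatorname{tr}(CQ)\operatorname{tr}(C'Q)+\operatorname{tr}(CQC'Q)$. We have $a_j=\beta_k[C_k,C_j]$ and $b_j=\beta_j[C_j,C_j]$. Cauchy–Schwarz gives $a_j^2\le(\beta_k/\beta_j)b_kb_j$, which proves (F.2).

In either case, (H) and (F.2) yield

$$(1-\varepsilon)b_k\le\sum_{j\ne k}(\varepsilon a_j-b_j)\le(N-1)\kappa\varepsilon^2b_k/4.$$

Solving for $\varepsilon$ proves (5).

*Part 2.* Fix $0<\delta\le\frac14$ and suppose that $N\ge1024\kappa^3/\delta^4$. Put

$$n=\lceil\delta N\rceil,\qquad H=N-1-2n,\qquad \varepsilon=\frac{2(1+\delta)}{\sqrt{\kappa H}}.$$

We construct an input in $\mathsf X$ that satisfies (H) and diverges at $\mu=1$.

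Let $x_k=\xi_ku_k$, with deterministic unit vectors $u_k\in\mathbb R^2$. The scalars $\xi_k$ are QPSK for $\mathsf K_\kappa$ and proper Gaussian for $\mathsf G_\kappa$. Their kurtosis $\kappa_0$ is accordingly $1$ or $2$, and their power is $t=\varepsilon/\kappa_0<1$.

The exception is $\xi_0$, which is switched on only with probability $1/\kappa$. It is scaled to have power $t_0=2(1+\delta)/(\kappa_0\kappa)$, and its kurtosis is $\kappa_0\kappa$.

The period consists of four stages:

1. The burst $\xi_0$, along $e_1$.
2. $n$ steps that turn the error from $e_1$ to $e_2$.
3. $H$ steps with $u_k=e_1$, which leave an error along $e_2$ unchanged.
4. $n$ steps that turn the error from $e_2$ to $-e_1$.

Each turning step satisfies its own term of (H), since $\kappa_0t^2(u_k^TQu_k)^2\le\varepsilon t\|Qu_k\|^2$. Stages 1 and 3 satisfy (H) together, since they share a direction and $\kappa_0\kappa t_0^2+H\kappa_0t^2=2\varepsilon Ht$.

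To define a turning step from a unit vector $w$, choose $u$ orthogonal to the direction that lies an angle $\psi\in[0,\pi/4]$ ahead of $w$. The vector $(I-tuu^T)w$ has squared length at least $1-2t\sin^2\psi$. It is advanced by an angle $\vartheta$ with

$$\tan\vartheta=\frac{t\tan\psi}{1+(1-t)\tan^2\psi}\ge\frac{t\sin\psi}{\sqrt2}.$$

We have $nt\ge\delta\sqrt{N/\kappa}\ge32\kappa/\delta$ and $\tan(\pi/2n)\le2/n$. By continuity, we can therefore achieve $\vartheta=\pi/2n$ with $\sin^2\psi\le8/(nt)^2$. Over the $2n$ turning steps, the squared length is multiplied by at least $1-32/(nt)\ge1-\delta/\kappa$.

The burst multiplies $e_1e_1^T$ by $1-2t_0+\kappa_0\kappa t_0^2\ge1+2\delta/\kappa$. For the other steps, Jensen's inequality gives $\mathcal F_k(K)\succeq(I-C_k)K(I-C_k)$ for PSD $K$. Hence

$$\mathcal F_{N-1}\cdots\mathcal F_0(e_1e_1^T)\succeq(1-\delta/\kappa)(1+2\delta/\kappa)\,e_1e_1^T.$$

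The factor exceeds one, so the filter diverges by P1. We have shown that

$$\gamma_{M,N}(\mathsf X)\le\frac{2(1+\delta)}{\sqrt{\kappa((1-2\delta)N-3)}}\qquad\text{if }N\ge1024\kappa^3/\delta^4.\tag{F.3}$$

Since $\delta$ is arbitrary, (5) and (F.3) prove Part 2. For $\mathsf G_1$, the constructed input is Gaussian.

*Part 3.* The lower bound follows from (5) and Theorem 2. For $N\ge128^3$, the upper bound follows from (F.3) with $\delta=\frac14$, applied to the subclass with parameter $\min\{\kappa,N^{1/3}/64\}$. For smaller $N$, the bound $\gamma_{M,N}(\mathsf X)\le1$ suffices. ∎

### G. Proof of Theorem 4

*Lower bound.* Let $C$, $\mathcal A$ and $\mathcal B$ belong to $z_n$, scaled so that its own threshold is one. Then $0\le\mathcal B\le\mathcal A$, and $\mathcal A$ is invertible by AS2. Testing $\mathcal B\le\mathcal A$ on $I$ gives $\operatorname{tr}C\le2$, so $\|\mathcal A\|\le4$.

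Put $p_k=\mu_*\alpha_k^2$ and $S=\sum_kp_k^2$. At $\mu_*$ we have $\mathcal F_k=\mathcal I-p_k\mathcal A+p_k^2\mathcal B$. By (2) and Cauchy–Schwarz,

$$\varepsilon:=\mu_*/\bar\mu=S\Big/\sum_kp_k,\qquad S\le N\varepsilon^2.$$

We may assume that $\varepsilon<1$. Since $\mathcal F_k\le\mathcal I+(p_k^2-p_k)\mathcal A$, P1 bounds the norm of any product of the $\mathcal F_k$ over at most one period by

$$\Gamma=\prod_{p_k>1}(2p_k-1)^2.$$

Furthermore,

$$(1-\varepsilon)\sum_{p_k>1}p_k^2\le\sum_{p_k>1}(p_k^2-\varepsilon p_k)=\sum_{p_k\le1}(\varepsilon p_k-p_k^2)\le\frac{N\varepsilon^2}4.$$

The definition of $c$ therefore gives

$$\ln\Gamma\le\frac{N\varepsilon^2}{2c^2(1-\varepsilon)}.\tag{G.1}$$

We now show that a periodic orbit requires $\Gamma$ to be nearly $1/\varepsilon$. Put $\tilde p_k=\min\{p_k,\frac14\}$, $\tilde T=\sum_k\tilde p_k$ and $\mathcal G_k=\mathcal I-\tilde p_k\mathcal A$. The maps $\mathcal G_k$ commute with $\mathcal A$ and satisfy $0\le\mathcal G_k\le e^{-\tilde p_k\mathcal A}$. Since $0\le p_k-\tilde p_k\le p_k^2$,

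$$\mathcal F_k=\mathcal G_k+\mathcal A^{1/2}\mathcal E_k\mathcal A^{1/2},\qquad \mathcal E_k=p_k^2\mathcal A^{-1/2}\mathcal B\mathcal A^{-1/2}-(p_k-\tilde p_k)\mathcal I,\qquad \|\mathcal E_k\|\le p_k^2.$$

Let $Y_k=\mathcal A^{1/2}K_k\ne0$ along the critical orbit. For $j<k\le j+N$, telescoping gives

$$K_k=\mathcal G_{k-1}\cdots\mathcal G_jK_j+\sum_{i=j}^{k-1}\mathcal F_{k-1}\cdots\mathcal F_{i+1}\,\mathcal A^{1/2}\mathcal E_i\,\mathcal G_{i-1}\cdots\mathcal G_jY_j.$$

Applying $\mathcal A^{1/2}$, we obtain

$$\max_k\|Y_k\|_F\le(1+4S\Gamma)\min_k\|Y_k\|_F.\tag{G.2}$$

On the other hand, $Y_{k+1}=\mathcal G_kY_k+\mathcal A\mathcal E_kY_k$, and periodicity gives

$$Y_k=\sum_{j=k-N}^{k-1}\Big[\Big(\mathcal I-\prod_i\mathcal G_i\Big)^{-1}\mathcal G_{k-1}\cdots\mathcal G_{j+1}\mathcal A\Big]\mathcal E_jY_j.$$

Write $s_{kj}=\sum_{j<i<k}\tilde p_i$. The bracket is a function of $\mathcal A$, with norm at most

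$$\sup_{0<\lambda\le4}\frac{\lambda e^{-\lambda s_{kj}}}{1-e^{-\lambda\tilde T}}\le\sup_{0<\lambda\le4}\Big(\frac1{\tilde T}+\lambda\Big)e^{-\lambda s_{kj}}\le\frac1{\tilde T}+\frac4{1+4s_{kj}}.$$

Multiply this bound by $\tilde p_k$ and sum over $j<k\le j+N$. Using $y\le2\ln(1+y)$ on $[0,1]$ and telescoping, the sum is at most $1+2\ln(1+4\tilde T)\le\ell$, where $\ell=1+2\ln(1+N)$. Therefore

$$\tilde T\min_k\|Y_k\|_F\le\sum_k\tilde p_k\|Y_k\|_F\le\ell S\max_k\|Y_k\|_F.$$

Together with $\tilde T\ge S/\varepsilon-S$ and (G.2), this gives

$$1/\varepsilon-1\le\ell\,(1+4N\varepsilon^2\Gamma).$$

Suppose that $\varepsilon\le c'\sqrt{\ln N/N}$ with $c'<c$. The left side is at least $N^{1/2-o(1)}$. By (G.1), the right side is at most $N^{c'^2/(2c^2)+o(1)}$. This is impossible for large $N$.

*Upper bound.* Take $\mu=1$ and $x_k=\sqrt{p_k}\,z_k$. Let the two entries of $z_k$ have squared moduli $r=(r_1,r_2)^T$, and independent uniform phases that are independent of $r$. Then

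$$\mathbb E(z_k^HQz_k)^2=\mathbb E(Q_{11}r_1+Q_{22}r_2)^2+2|Q_{12}|^2\,\mathbb Er_1r_2\le2\nu\,\mathbb E\|Qz_k\|^2,\qquad \nu=\sum_{i=1}^2\frac{\mathbb Er_i^2}{2\mathbb Er_i}.$$

We used Cauchy–Schwarz for the first term and $2r_1r_2\le r_1^2+r_2^2$ for the second. Hence

$$1/\bar\mu\le\nu\sum_kp_k^2\Big/\sum_kp_k.\tag{G.3}$$

Diagonal matrices are invariant under $\mathcal F_k$. On them, $\mathcal F_k$ acts by the entrywise non-negative matrix $f(p_k)$, where

$$f(p)=I-2p\operatorname{diag}(\mathbb Er)+p^2\,\mathbb Err^T.$$

Let $p_k=P$ at $m\ge2$ consecutive instants, and $p_k=\varepsilon/2$ otherwise. Keeping one term in the $(2,2)$ entry of the product gives

$$\rho\ge f_{12}(P)^2\,f_{11}(P)^{m-2}\,f_{22}(\varepsilon/2)^{N-m}.\tag{G.4}$$

For fixed $c'>0$ and $P>1$, choose

$$\varepsilon=c'\sqrt{\ln N/N},\qquad m=\lfloor N\varepsilon^2/(4P^2)\rfloor,\qquad \lambda=N^{-1/2}.$$

For large $N$ we have $\sum_k(p_k-\varepsilon/2)^2\le N\varepsilon^2/4$, so (G.3) gives $1/\bar\mu\le\nu\varepsilon$. When $\mathbb Er_2=\lambda$, the last factor in (G.4) is at least $(1-\varepsilon\lambda)^N=N^{-o(1)}$.

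For the sharp constant, let $P$ attain the minimum defining $c$, and fix $\delta>0$. Let $r=(2,\lambda)^T$ with probability $1-\varsigma$, and $r=\sqrt{\delta/\varsigma}\,(1,\sqrt\lambda)^T$ with probability $\varsigma$. In the limit $\varsigma\to0$,

$$\mathbb Er=(2,\lambda)^T,\qquad \nu<1+\delta+\lambda,\qquad f_{11}(P)\ge(2P-1)^2,\qquad f_{12}(P)\ge\delta\sqrt\lambda.$$

The right side of (G.4) is then at least $N^{-1/2+c'^2/(2c^2)-o(1)}$, which exceeds one for $c'>c$ and large $N$. Divergence and the bound on $\nu$ persist for small $\varsigma>0$. Letting $\delta\downarrow0$ and $c'\downarrow c$ proves the asymptotic formula.

For Gaussian $z_k$ with covariance $\operatorname{diag}(1,\lambda)$, take $P=2$. Then $\nu=1+\lambda$, $f_{11}(2)=5$ and $f_{12}(2)=4\lambda$. The right side of (G.4) is at least $N^{-1+c'^2(\ln5)/16-o(1)}$. This exceeds one for $c'=3.16$ and large $N$, which proves the last claim. ∎
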